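# Reduced Control Systems for Compact Group Actions: Exact Lifts and the Cost of Approximate Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine systems whose unbounded controls act through a compact connected Lie group. For the action attached to a symmetric Lie algebra, Malvetti, Dirr, vom Ende and Schulte-Herbrüggen showed that solutions of a reduced system on the orbit space lift approximately. We extend this to all smooth actions on manifolds and sharpen it in two ways. First, for any Borel drift, a reduced solution lifts exactly to the system written in a measurable rotating frame if and only if it can be realized with the drift tangent to the orbit type strata at almost all times. Second, suppose that the drift is locally Lipschitz and the control directions generate the Lie algebra. Then the $L^1$ norm of the control needed to track a path of orbits within $\varepsilon$ is $o(1/\varepsilon)$ if the path lifts exactly in this sense. It has exact order $1/\varepsilon$ for every other solution of the convexified reduced system. No further path can be tracked for all $\varepsilon$.

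**Key words.** Reduced control system, control-affine system, orbit space, control cost

**MSC codes.** 93B03, 93C10, 34A60, 57S15

## 1. Introduction

### 1.1. Motivation

When unbounded controls act through a compact group, motion along an orbit is arbitrarily fast, and only the drift carries the state from one orbit to another. This slow motion is described by a reduced control system on the orbit space. We ask which reduced solutions are realized exactly, and how much control it takes to realize one up to a given error.

Where the orbits form a regular foliation, the reduction is classical. See [4, Ch. 22] for commuting controls, [5] for noncommuting ones, and [6, 7] for systems on Lie groups. Singular quotients of systems which are themselves symmetric appear in [8, 9]. Tracking costs are estimated in [10, 11] for control fields which are bracket generating on the whole state space, which here is the case of a single orbit.

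The closest work is that of Malvetti, Dirr, vom Ende and Schulte-Herbrüggen [1], on the action associated with a semisimple orthogonal symmetric Lie algebra. They show that solutions project to reduced solutions [1, Thm. 3.8]. For locally Lipschitz drifts of linear growth they show that reduced solutions lift approximately [1, Thm. 3.14], without a bound on the controls. Their exact lifts require a $C^1$ reduced control and a path that avoids the singular orbits [1, Prop. 3.10]. The applications in [2, 3] rest on this equivalence, and we know of no stronger version of it.

The difficulties are already visible for the system $p'=1+iup$ on $\mathbb C$, whose orbits are labelled by $a=|p|$. The path $p(t)=\frac{1+i}{2}t$ solves the equation for $t\ne0$ with $u=1/t$. No integrable control produces the same modulus $|t|/\sqrt2$ near $t=0$. Indeed, in the frame rotating with such a control the solution is a $C^1$ curve of unit speed, so it leaves the origin with radial speed $1$. Yet the frame $e^{i\log|t|}$ is measurable, and in this frame $p$ becomes a logarithmic spiral of unit speed. Measurable frames are thus the natural setting for exact lifts. The path $a\equiv0$ is different: it can be approximated by running around small circles, but it is the modulus of no unit speed curve.

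We show that this distinction can be read off from the reduced system, and that it governs the size of the controls.

### 1.2. Outline

Section 2 defines the original system (A), its rotating frame version (G), the reduced system (R) and its convexification (C). It also defines a smaller reduced system (E), in which the drift must be tangent to the orbit type strata.

Section 3 proves the first main result, Theorem 3.5: for any Borel drift, the solutions of (E) are exactly the projections of the solutions of (G).

Section 4 proves the second, Theorem 4.1, for locally Lipschitz drifts and control directions generating the Lie algebra. Tracking within $\varepsilon$ by (A) costs $o(1/\varepsilon)$ for solutions of (E), and has exact order $1/\varepsilon$ for all other solutions of (C).

Section 5 treats reachability and uniform approximation, and specializes the results to the setting of [1]. Section 6 shows that the rate $o(1/\varepsilon)$ cannot be improved, and works out a two-spin system outside that setting. Standard tools are stated in Appendix A.

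### 1.3. Compact Group Actions

Let $\mathbf K$ be a compact connected Lie group, viewed as a matrix group, with Lie algebra $\mathfrak k$. It acts smoothly and isometrically on a connected complete Riemannian manifold $M$. Every smooth action on a connected manifold admits such a metric. By Nash's theorem we regard $M$ as a Riemannian submanifold of some $\mathbb R^\ell$. The embedding need not be equivariant.

We write $Kx$ and $Kv$ for the actions on $M$ and $TM$, and $kx=\frac{d}{ds}\big|_0e^{sk}x$ for $k\in\mathfrak k$. The quotient map is $\pi:M\to Q=M/\mathbf K$, and $Q$ is metrized by the distance $d$ between orbits. An *invariant* is a smooth $\mathbf K$-invariant function on $M$. It induces a locally Lipschitz function on $Q$. For $x\in M$ with stabilizer $\mathbf K_x$ put
$$
V_x=\mathfrak kx,\qquad N_x=V_x^\perp,\qquad F_x=\{\nu\in N_x:\mathbf K_x\nu=\{\nu\}\},\qquad S_x=V_x\oplus F_x,
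$$
and let $\Pi_x:T_xM\to N_x$ be the orthogonal projection. The space $S_x$ is the tangent space of the orbit type stratum through $x$, so $S_x=T_xM$ on principal orbits. The unions $V,S\subseteq TM$ of these spaces are $\mathbf K$-invariant.

By the slice theorem [16, Ch. VI], for small $r$ the map $[K,\nu]\mapsto K\exp_x\nu$ is a diffeomorphism from $\mathbf K\times_{\mathbf K_x}\{\nu\in N_x:|\nu|<r\}$ onto the $r$-neighborhood of $\mathbf Kx$. Hence, for $y$ near $x$, there is a smooth choice of $\nu(y)\in N_x$ with
$$
y\in\mathbf K\exp_x\nu(y),\qquad d(y,\mathbf Kx)=|\nu(y)|,\qquad d\nu_x=\Pi_x. \tag{1.1}
$$
Moreover, $\mathbf K_y$ is conjugate to the stabilizer of $\nu(y)$ in $\mathbf K_x$.

**Example 1.1 (Symmetric Lie algebras).** In [1], $\mathfrak k\oplus\mathfrak p$ is a semisimple orthogonal symmetric Lie algebra, and $\mathbf K$ acts on $M=\mathfrak p$ by $\mathrm{Ad}$. Let $\mathfrak a\subseteq\mathfrak p$ be maximal Abelian. We use the following standard facts [17]. Every orbit meets a given closed Weyl chamber exactly once. For $x\in\mathfrak a$ we have $\mathfrak a\subseteq N_x$, and $N_x=F_x=\mathfrak a$ if $x$ is regular. For each root $\alpha$ there are $k_\alpha\in\mathfrak k$ and $0\ne p_\alpha\in\mathfrak p$ with $[k_\alpha,x]=\alpha(x)p_\alpha$ for all $x\in\mathfrak a$.

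## 2. Control Systems

Fix $T>0$, a Borel vector field $X$ on $M$, and $k_1,\dots,k_m\in\mathfrak k$. The original system is
$$
p'=X(p)+\sum_{i=1}^m u_i(t)\,k_ip,\qquad u\in L^1([0,T],\mathbb R^m). \tag{A}
$$
Solutions of differential equations are absolutely continuous and satisfy them almost everywhere. Measurable means Lebesgue measurable. Time-dependent drifts are included by passing to $M\times\mathbb R$. Some results use the assumption

**(I)** $k_1,\dots,k_m$ generate the Lie algebra $\mathfrak k$.

### 2.1. Rotating Frame

Put $X^K(x)=K^{-1}X(Kx)$ and $\mathsf D(x)=\{X^K(x):K\in\mathbf K\}$, so that $\mathsf D(Kx)=K\mathsf D(x)$. The *propagator* of $u$ is the solution of $K'=(\sum_iu_ik_i)K$ with $K(0)=\mathbb 1$. A path $p=Kq$ solves (A) if and only if
$$
q'=X^{K(t)}(q). \tag{G}
$$
As in the adjoint system of [6], we now admit every measurable $K:[0,T]\to\mathbf K$ as a control in (G). We call $p=Kq$ a *generalized solution* of (A). Throughout, an *exact lift* of a path $a$ in $Q$ is a generalized solution with $\pi\circ p=a$.

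### 2.2. Reduced Control Systems

Let $a:[0,T]\to Q$ be continuous. A *velocity* of $a$ is a measurable map $v:[0,T]\to TM$ with base point $x(t)\in a(t)$ and $|v|\in L^1$ such that
$$
\phi(a(t))-\phi(a(0))=\int_0^t d\phi(v(s))\,ds\qquad\text{for all }t\text{ and all invariants }\phi. \tag{2.1}
$$
If $v$ is a velocity and $K$ is measurable, then $Kv$ is a velocity. For a linear action it suffices to test finitely many generators of the invariant polynomials, since every invariant is a smooth function of them [19].

We say that $a$ solves

- **(R)**, with control $p$, if $p:[0,T]\to M$ is measurable and $X\circ p$ is a velocity of $a$;
- **(E)**, with control $p$, if in addition $X(p(t))\in S_{p(t)}$ for almost all $t$;
- **(C)**, if it has a velocity with $v(t)\in\operatorname{conv}\mathsf D(x(t))$ for almost all $t$.

The control of (R) thus selects a point of the current orbit. Clearly (E) implies (R), and (R) implies (C). A solution of (R) which lies in the principal orbits at almost all times solves (E).

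## 3. Equivalence

In this section $X$ is only Borel, and (I) is not needed.

### 3.1. Local Equivalence

**Lemma 3.1.** *The following statements hold.*

(i) *The gradient at $x$ of every invariant lies in $F_x$. There are invariants $\phi_1,\phi_2,\dots$ whose gradients span $F_x$ at every $x$.*

(ii) *Every absolutely continuous path $q$ in $M$ satisfies $q'\in S$ almost everywhere.*

*Proof.* (i): The gradient of an invariant is normal to the orbit and fixed by $\mathbf K_x$. Conversely, $f\in F_x$ is the gradient at $x$ of the invariant $K\exp_x\nu\mapsto\chi(|\nu|^2)\langle f,\nu\rangle$, where $\chi$ is a cutoff function. Now take a sequence which is dense among the invariants in the separable metrizable $C^1_{\rm loc}$ topology.

(ii): Sort the times $t$ by the dimension and the number of components of $\mathbf K_{q(t)}$. There are countably many classes, each with countably many isolated points. So almost every $t$ is a point of differentiability and a limit of times $t_j\ne t$ of its own class. Apply (1.1) at $x=q(t)$. The stabilizer of $\nu(q(t_j))$ in $\mathbf K_x$ has the same dimension and number of components as $\mathbf K_x$, so it equals $\mathbf K_x$. Thus $\nu(q(t_j))\in F_x$. Dividing by $t_j-t$ and passing to the limit gives $\Pi_xq'(t)\in F_x$. ∎

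**Lemma 3.2.** *Let $q$ be absolutely continuous and let $w(t)\in T_{q(t)}M$ be integrable. Then $w$ is a velocity of $\pi\circ q$ with $w\in S$ almost everywhere if and only if $w-q'\in V$ almost everywhere.*

*Proof.* We know that $q'$ is a velocity and that $q'\in S$ almost everywhere. Adding a vector of $V$ preserves both properties. Conversely, differentiating (2.1) for $\phi_1,\phi_2,\dots$ shows that $w-q'\perp F_{q(t)}$ almost everywhere, and $S_x\cap F_x^\perp=V_x$. ∎

### 3.2. Projection

**Proposition 3.3.** *If $p$ is a generalized solution of (A), then $\pi\circ p$ solves (E) with control $p$.*

*Proof.* Write $p=Kq$ as in (G). Then $\pi\circ p=\pi\circ q$ is continuous, and $X(p)=Kq'$ is a velocity of it. This velocity lies in $S$ almost everywhere by Lemma 3.1(ii). ∎

### 3.3. Lift

By Lemma 3.2, a lift of a solution of (E) has the correct derivative up to a vector $\xi(t)q(t)$ tangent to the orbit. One would like to absorb this vector by a rotation, but $\xi$ need not be integrable. Cutting it off, as in the proof of [1, Thm. 3.14], leads in the limit to a convexified equation. We remove the convex hull by the Baire category method of Cellina [12] and De Blasi and Pianigiani [13], in the form using points of continuity [14]. The perturbations are small oscillating rotations, so they leave the projected path unchanged.

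**Proposition 3.4.** *Let $v$ be a velocity of $a$ with $v\in S$ almost everywhere, and let $x_0\in a(0)$. Then there is an absolutely continuous path $q$ with $q(0)=x_0$, $\pi\circ q=a$, and $q'(t)\in\mathbf Kv(t)$ almost everywhere.*

*Proof.* The time change $t\mapsto\int_0^t(1+|v|)$ and its inverse are absolutely continuous. We may therefore assume $|v|\le1$.

*Step 1: a Lipschitz lift.* Fix $s$. Near the orbit $a(s)$, the squared distance to it agrees with an invariant. By (2.1), the function $y(t)=d(a(t),a(s))^2$ is absolutely continuous near $s$, with $|y'|\le2\sqrt y$. Differentiating $\sqrt{y+\delta}$ and letting $\delta\to0$ gives $d(a(t),a(s))\le|t-s|$ for $t$ near $s$. For arbitrary $s<t$, the largest $t'\in[s,t]$ with $d(a(s),a(t'))\le t'-s$ must then be $t$. So $a$ is $1$-Lipschitz.

Given a partition $(t_j)$, start at $x_0$, choose successively $x_{j+1}\in a(t_{j+1})$ closest to $x_j$, and join these points by minimizing geodesics. As the mesh tends to zero, the Arzelà–Ascoli theorem yields a $1$-Lipschitz path $q_0$ with $q_0(0)=x_0$ and $\pi\circ q_0=a$.

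By Result A.1 we may rotate $v$ measurably so that it is based at $q_0$. Lemma 3.2 and Result A.1 then give a measurable $\xi:[0,T]\to\mathfrak k$ with $v=q_0'+\xi q_0$ almost everywhere.

*Step 2: the convexified problem.* For $y\in a(t)$ define the compact sets
$$
O(t,y)=\mathbf Kv(t)\cap T_yM,\qquad C(t,y)=\operatorname{conv}O(t,y).
$$
They satisfy $C(t,Ky)=KC(t,y)$. For almost all $t$, the set $O(t,y)$ is a $\mathbf K_y$-orbit in $S_y$. Its elements therefore have the same normal component, and
$$
C(t,y)-C(t,y)\subseteq V_y. \tag{3.1}
$$

Let $\mathcal L$ be the set of $1$-Lipschitz paths $q$ with $q(0)=x_0$, $\pi\circ q=a$, and $q'(t)\in C(t,q(t))$ almost everywhere. Give it the uniform metric. If $y_n\to y$ in $a(t)$, compactness of $\mathbf Kv(t)$ shows that $C(t,y_n)$ eventually lies in any given neighborhood of $C(t,y)$ in $\mathbb R^\ell$. Hence $\mathcal L$ is compact, by the Arzelà–Ascoli theorem and Lemma A.2.

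To see that $\mathcal L\neq\emptyset$, put $\xi_n=\xi\,\mathbf 1_{\{|\xi|\le n\}}$, solve $\gamma_n'=\gamma_n\xi_n$ with $\gamma_n(0)=\mathbb 1$, and set $q_n=\gamma_nq_0$. Then $q_n'=\gamma_nv$ where $|\xi|\le n$, and $q_n'=\gamma_nq_0'$ elsewhere. So the $q_n$ are $1$-Lipschitz. For almost every $t$ we have $q_n'(t)\in C(t,q_n(t))$ for all large $n$. By Lemma A.2, any uniform limit of a subsequence belongs to $\mathcal L$.

*Step 3: an extremal solution.* The energy $\mathcal E(q)=\int_0^T|q'|^2$ is finite and lower semicontinuous on the nonempty compact metric space $\mathcal L$. By Baire's theorem it has a point of continuity $q$. We claim that $q'(t)$ is an extreme point of $C(t,q(t))$ almost everywhere. This finishes the proof, since the extreme points lie in $O(t,q(t))$.

Suppose that the claim fails. By (3.1) and Result A.1, on a set of positive measure there is a measurable $\eta(t)\in\mathfrak k$ with
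$$
\eta(t)q(t)\ne0,\qquad q'(t)\pm\eta(t)q(t)\in C(t,q(t)).
$$
Pass to a subset of positive measure on which $\eta$ is bounded, and put $\eta=0$ elsewhere. Let $r_n(t)=\operatorname{sign}\sin(nt)$, and solve $\gamma_n'=\gamma_nr_n\eta$ with $\gamma_n(0)=\mathbb 1$.

Since $r_n\rightharpoonup0$ in $L^2$, the equi-Lipschitz primitives $R_n(t)=\int_0^tr_n\eta$ tend to zero uniformly. So does
$$
\gamma_n(t)-\mathbb 1=\gamma_n(t)R_n(t)-\int_0^t\gamma_n'R_n.
$$
The paths $\gamma_nq$ have derivative $\gamma_n(q'+r_n\eta q)$. They therefore belong to $\mathcal L$, and they converge to $q$. However,
$$
\mathcal E(\gamma_nq)=\mathcal E(q)+2\int_0^Tr_n\langle q',\eta q\rangle+\int_0^T|\eta q|^2\ \longrightarrow\ \mathcal E(q)+\int_0^T|\eta q|^2>\mathcal E(q).
$$
This contradicts the choice of $q$. ∎

**Theorem 3.5 (Exact equivalence).** *Let $X$ be Borel, let $a:[0,T]\to Q$ be continuous, and let $x_0\in a(0)$. For a measurable path $p$ with $\pi\circ p=a$, the following are equivalent.*

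(i) *The path $a$ solves (E) with control $p$.*

(ii) *There is a solution $q$ of (G), with measurable control $K$ and $q(0)=x_0$, such that $p=Kq$.*

*In particular, $a$ has an exact lift if and only if it solves (E).*

*Proof.* Proposition 3.3 shows that (ii) implies (i). Conversely, apply Proposition 3.4 to $v=X\circ p$. By Result A.1 there is a measurable $K$ with $Kq=p$ and $Kq'=X(p)$ almost everywhere, so (G) holds. On the remaining null set choose any $K(t)$ with $K(t)q(t)=p(t)$. ∎

Without tangency one still obtains a lift after convexifying over the stabilizer.

**Corollary 3.6.** *Let $v$ be any velocity of $a$ and let $x_0\in a(0)$. There is an absolutely continuous $q$ with $q(0)=x_0$, $\pi\circ q=a$, and $q'\in\operatorname{conv}(\mathbf Kv\cap T_qM)$ almost everywhere. In particular, if $a$ solves (C), one can achieve $q'\in\operatorname{conv}\mathsf D(q)$.*

*Proof.* Let $x(t)$ be the base point of $v(t)$. The set $S\cap\operatorname{conv}(\mathbf K_{x(t)}v(t))$ is nonempty, since it contains the Haar average of $v(t)$ over $\mathbf K_{x(t)}$. A measurable selection $\bar v$ satisfies $|\bar v|\le|v|$ and $d\phi(\bar v)=d\phi(v)$ for all invariants $\phi$. Apply Proposition 3.4 to $\bar v$. ∎

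## 4. Control Cost

We return to integrable controls. Fix a continuous path $a:[0,T]\to Q$ and $p_0\in a(0)$. With $\|u\|_1=\sum_i\int_0^T|u_i|$ and $\inf\emptyset=\infty$, define
$$
\mathsf{cost}_a(\varepsilon)=\inf\Big\{\|u\|_1:\ (p,u)\text{ solves (A)},\ p(0)=p_0,\ \sup_td(\pi(p(t)),a(t))\le\varepsilon\Big\}.
$$

**Theorem 4.1 (Cost of approximate lifts).** *Assume (I), and let $X$ be locally Lipschitz.*

(i) *If $a$ solves (E), then $\lim_{\varepsilon\to0}\varepsilon\,\mathsf{cost}_a(\varepsilon)=0$.*

(ii) *If $a$ solves (C) but not (E), then*
$$
0<\liminf_{\varepsilon\to0}\varepsilon\,\mathsf{cost}_a(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon\,\mathsf{cost}_a(\varepsilon)<\infty.
$$

(iii) *If $a$ does not solve (C), then $\mathsf{cost}_a(\varepsilon)=\infty$ for all small $\varepsilon$.*

*The upper bounds are achieved with piecewise constant controls.*

Under these assumptions, Theorem 3.5 shows that $a$ has an exact lift if and only if its cost is $o(1/\varepsilon)$. The proof occupies the next two subsections. In both, $\Omega\subseteq M$ is the compact invariant set of points whose orbit lies within distance $1$ of $a([0,T])$, and $B=\max_\Omega|X|$.

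### 4.1. Lower Bounds

If the cost is $o(1/\varepsilon)$, there is a time scale much longer than $\varepsilon$ on which the frame is mostly almost constant. On that scale a single value of the drift has to follow $a$.

**Proposition 4.2.** *Let $X$ be continuous. If $\mathsf{cost}_a(\varepsilon)<\infty$ for all $\varepsilon>0$, then $a$ solves (C). If $\liminf_{\varepsilon\to0}\varepsilon\,\mathsf{cost}_a(\varepsilon)=0$, then $a$ solves (E).*

*Proof.* In both cases there are solutions $p_n=K_nq_n$ of (A), with controls $u_n$ and propagators $K_n$, which track $a$ within $\varepsilon_n\to0$. For large $n$ the $q_n$ lie in $\Omega$ and are $B$-Lipschitz. A subsequence converges uniformly to a path $q$ with $\pi\circ q=a$. Lemma A.2 gives $q'\in\operatorname{conv}\mathsf D(q)$, so $a$ solves (C).

In the second case we may assume $\varepsilon_n\|u_n\|_1\to0$. Put $h_n=(\varepsilon_n/(1+\|u_n\|_1))^{1/2}$. Then
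$$
h_n\to0,\qquad \varepsilon_n=o(h_n),\qquad h_n\|u_n\|_1\to0.
$$
Extend $u_n$ by zero. By Fubini's theorem, the functions $t\mapsto\int_t^{t+h_n}|u_n|$ tend to zero in $L^1$. Along a subsequence they do so almost everywhere. Fix such a time $t<T$ at which also $q'(t)\in S_x$, where $x=q(t)$.

Choose $Z_n\in\mathbf K$ with $d(Z_nq_n(t),x)\le\varepsilon_n$. The path $Z_nq_n$ solves (G) with control $K_nZ_n^{-1}$. Along a further subsequence, depending on $t$, we have $K_n(t)Z_n^{-1}\to K$ for some $K\in\mathbf K$. By the choice of $t$, these controls converge to $K$ uniformly on $[t,t+h_n]$. With $w=X^K(x)$ we obtain, in $\mathbb R^\ell$,
$$
Z_nq_n(t+h_n)=x+h_nw+o(h_n),\qquad q(t+h_n)=x+h_nq'(t)+o(h_n).
$$
The orbits of these two points are at distance at most $\varepsilon_n=o(h_n)$.

Evaluating invariants at the two points shows that $w$ and $q'(t)$ have the same component in $F_x$. Evaluating the distance to $\mathbf Kx$ and using (1.1) shows that $|\Pi_xw|=|\Pi_xq'(t)|$. Since $\Pi_xq'(t)\in F_x$, it follows that $\Pi_xw=\Pi_xq'(t)$.

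Thus for almost every $t$ there is a $K(t)$ with $X^{K(t)}(q(t))-q'(t)\in V$. By Result A.1 it can be chosen measurably. By Lemma 3.2, $a$ solves (E) with control $Kq$. ∎

### 4.2. Upper Bounds

Assume (I), and let $X$ be locally Lipschitz. On $\Omega$ the Riemannian and Euclidean distances are equivalent, and the fields $X^K$ have a common Euclidean Lipschitz constant $L$. For measurable $K$ and absolutely continuous $q$ with $\sup_t d(\pi(q(t)),a(t))\le\frac12$, define the *defect*
$$
\Delta(K,q)=\sup_t\Big|\int_0^t\big(X^{K(s)}(q(s))-q'(s)\big)\,ds\Big|.
$$
Let $\tilde q$ solve (G) with control $K$ and $\tilde q(0)=q(0)$. Grönwall's inequality gives $|\tilde q-q|\le e^{LT}\Delta(K,q)$ as long as $\tilde q$ stays in $\Omega$. Hence there are $c_1,\delta_0>0$, independent of $K$ and $q$, such that
$$
\Delta(K,q)\le\delta_0\quad\Longrightarrow\quad\tilde q\text{ exists on }[0,T]\text{ and }\sup_t d(\tilde q(t),q(t))\le c_1\Delta(K,q). \tag{4.1}
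$$

By Result A.3,
$$
\rho(K^-,K^+)=\inf\Big\{\sum_j|s_j|:\ K^+=e^{s_rk_{i_r}}\cdots e^{s_1k_{i_1}}K^-\Big\}
$$
is a metric inducing the topology of $\mathbf K$. Let $R<\infty$ be its diameter. Step functions $\tilde K:[0,T]\to\mathbf K$ are taken right continuous, with no jump at $T$, and we set $\tilde K(0^-)=\mathbb 1$. Let $\operatorname{var}\tilde K$ be the sum of the $\rho$-lengths of the jumps, including the one at $0$.

A jump at time $s$ can be replaced by a *pulse*: write it as a product as above, and run through the factors during $[s,s+1/n]$ with a piecewise constant control. Doing this at every jump, with $u=0$ elsewhere, gives propagators $K_n$ which equal $\tilde K$ outside a set of measure $O(1/n)$. So $\Delta(K_n,q)\to\Delta(\tilde K,q)$. The norm $\|u\|_1$ does not depend on $n$ and can be made arbitrarily close to $\operatorname{var}\tilde K$. If $\pi\circ q=a$ and $q(0)=p_0$, then (4.1) yields
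$$
\Delta(\tilde K,q)<\delta\le\delta_0\quad\Longrightarrow\quad\mathsf{cost}_a(c_1\delta)\le\operatorname{var}\tilde K. \tag{4.2}
$$

The next lemma is a quantitative form of the classical chattering argument, cf. [15, Ch. 2.4]. Put $c_2=2B(LT+1)+1$.

**Lemma 4.3.** *Let $q:[0,T]\to\Omega$ be $B$-Lipschitz. Partition $[0,T]$ into finitely many intervals $I_j$ of length at most $h$, and let $\mathbf Z_j\subseteq\mathbf K$ be compact. Let $w$ be measurable with $w(t)\in\operatorname{conv}\{X^K(q(t)):K\in\mathbf Z_j\}$ almost everywhere on $I_j$. Then there is a step function $\tilde K$, having at most $\ell+1$ steps on each $I_j$ and with values in $\mathbf Z_j$ there, such that*
$$
\sup_t\Big|\int_0^t\big(X^{\tilde K(s)}(q(s))-w(s)\big)\,ds\Big|\le c_2h.
$$

*Proof.* Pick $t_j\in I_j$. The mean of $w$ over $I_j$ lies within $LBh$ of a point of $\operatorname{conv}\{X^K(q(t_j)):K\in\mathbf Z_j\}$. By Carathéodory's theorem this point is a convex combination involving at most $\ell+1$ elements of $\mathbf Z_j$. Let $\tilde K$ take these values on subintervals of the corresponding relative lengths. The error over $I_j$ is at most $2LBh|I_j|$. The last, incomplete interval contributes at most $2Bh$. ∎

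*Proof of Theorem 4.1.* Proposition 4.2 gives (iii) and the lower bound in (ii).

If $a$ solves (C), take $q$ from Corollary 3.6 with $q(0)=p_0$. Apply Lemma 4.3 with $w=q'$, $\mathbf Z_j=\mathbf K$, and $\lceil T/h\rceil$ intervals. For small $h$, (4.2) gives
$$
\mathsf{cost}_a(2c_1c_2h)\le(\ell+1)R\lceil T/h\rceil.
$$
This completes (ii).

For (i), Theorem 3.5 provides a solution $q$ of (G), with measurable control $K$, such that $\pi\circ q=a$ and $q(0)=p_0$. Fix $\eta>0$. Step functions are dense with respect to convergence in measure. So there are a step function $\bar K$, with $r$ steps say, and a measurable set $P$ such that
$$
|[0,T]\setminus P|\le\eta,\qquad\rho(K(t),\bar K(t))\le\eta\quad(t\in P).
$$
Chattering is cheap on $P$. We collect the remaining times into a small number of short intervals.

Given $h>0$, cut the steps of $\bar K$ into intervals $J$, called blocks, with $|J\setminus P|\le h$. This can be done with $\beta\le r+\eta/h$ blocks. On a block $J$ with left endpoint $s_0$ define
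$$
\sigma(t)=\begin{cases}s_0+|[s_0,t]\cap P|,&t\in P,\\ s_0+|J\cap P|+|[s_0,t]\setminus P|,&t\notin P.\end{cases}
$$
Up to null sets, $\sigma$ is an invertible measure preserving map of $J$. It sends $J\cap P$ onto an initial interval $J'$, and $J\setminus P$ onto a final interval $J''$ of length at most $h$. We have $0\le t-\sigma(t)\le h$ on $J\cap P$, and $|\sigma(t)-t|\le|J|$ on $J\setminus P$. Summing over the blocks gives $\int_0^T|\sigma(t)-t|\,dt\le2hT$.

For $t\in J$, the sets $[0,t]$ and $\sigma^{-1}([0,t])$ have equal measure. Up to a null set, the first minus the second lies in $J\setminus P$. Their symmetric difference therefore has measure at most $2h$. Put $w(s)=X^{K(\sigma^{-1}(s))}(q(s))$. Then
$$
\int_0^tw(s)\,ds=\int_{\sigma^{-1}([0,t])}X^{K(s)}(q(\sigma(s)))\,ds.
$$
Replacing $q(\sigma(s))$ by $q(s)$ changes this integral by at most $2LBhT$. Replacing the domain by $[0,t]$ changes it by at most $2Bh$. Hence $\sup_t|\int_0^t(w-q')|\le c_2h$.

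Now apply Lemma 4.3 to $w$. Each $J''$ is one interval of the partition, with $\mathbf Z_j=\mathbf K$. Each $J'$ is cut into $\lceil|J'|/h\rceil$ equal intervals, with $\mathbf Z_j$ the closed $\rho$-ball of radius $\eta$ about the value of $\bar K$ on $J$. The resulting step function has $\Delta(\tilde K,q)\le2c_2h$.

There are at most $(\ell+1)(T/h+\beta)$ jumps in the interiors of the intervals $J'$, each of length at most $2\eta$. Each block accounts for at most $\ell+2$ further jumps. So (4.2) gives
$$
\mathsf{cost}_a(3c_1c_2h)\le2\eta(\ell+1)(T/h+\beta)+(\ell+2)R\beta
$$
for small $h$. Since $h\beta\le hr+\eta$, we conclude that
$$
\limsup_{\varepsilon\to0}\varepsilon\,\mathsf{cost}_a(\varepsilon)\le3c_1c_2\,\eta\,\big(2(\ell+1)(T+\eta)+(\ell+2)R\big).
$$
The constants do not depend on $\eta$. Letting $\eta\to0$ proves (i). ∎

**Example 4.4.** In Theorem 4.1, Lipschitz continuity cannot be replaced by Hölder continuity of any exponent $\alpha\in(0,1)$. Let $\mathrm U(1)$ rotate the plane. In polar coordinates let $X=f\,\partial_r$, where
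$$
f(r,\theta)=|r-1|^\alpha\max\{0,\cos(\theta-\log|r-1|)\},\qquad f(1,\theta)=0,
$$
near $r=1$, and $f\ge0$ is cut off elsewhere. Since $|\nabla f|=O(|r-1|^{\alpha-1})$, the drift is $\alpha$-Hölder. The equation $r'=|r-1|^\alpha$ has a solution crossing $r=1$. With $\theta=\log|r-1|$ it solves (E), so it has an exact lift.

No solution of (A) crosses the unit circle. Otherwise, let $t_0$ be the last time with $r=1$. Shortly after $t_0$ we have $|\theta(t)-\theta(t_0)|<\pi/4$. Arbitrarily close to $1$ there are intervals of radii $r>1$ on which $f$ vanishes for all such angles. The solution cannot pass them, a contradiction. So the cost of the crossing path is infinite for small $\varepsilon$.

## 5. Consequences

### 5.1. Reachability

In [1, Prop. 4.3] reachable sets correspond up to closure. For generalized solutions no closure is needed.

**Corollary 5.1.** *Let $X$ be Borel. A generalized solution of (A) with $p(0)=p_0$ and $p(T)=p_1$ exists if and only if (E) has a solution from $\pi(p_0)$ to $\pi(p_1)$ in time $T$.*

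*Proof.* Apply Theorem 3.5. The control of (E) may be changed within its orbit at $t=0$ and $t=T$. ∎

Here (E) cannot be replaced by (R). Let $\mathrm U(1)^2$ act on $\mathbb C^2$, with $X(z,w)=(1,|z|^2w)$. The constant path $\pi(0,1)$ solves (R), because $X(0,1)\perp F_{(0,1)}$. But a solution $(z,w)$ of (G) starting in this orbit has $|z'|=1$ and $w'=|z|^2w$, so $|w(T)|>1$.

### 5.2. Uniform Approximation

To approximate a path in $M$, and not only its orbits, we use the following condition.

**(II)** The topology of $M$ has a basis of open sets which meet every orbit in a connected or empty set.

**Proposition 5.2.** *Assume (I) and (II), and let $X$ be locally Lipschitz. If $a$ solves (R) with a continuous control $p$, then $p$ is a uniform limit of solutions of (A) starting at $p(0)$.*

*Proof.* Let $\varepsilon>0$. By compactness there is a $\delta\in(0,\varepsilon)$ such that each ball of radius $\delta$ about a point $p(s)$ lies in a set $U_s$ as in (II) of diameter less than $\varepsilon$. Corollary 3.6 gives $q$ with $q(0)=p(0)$ and $q'\in\operatorname{conv}\{X^K(q):Kq=p\}$. Apply Lemma 4.3 with $w=q'$ and
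$$
\mathbf Z_j=\{K:Kq(s)=p(s)\text{ for some }s\in\overline{I_j}\}.
$$
Let $\tilde q$ solve (G) with the resulting control $\tilde K$ and $\tilde q(0)=p(0)$. By (4.1) and the uniform continuity of $p$ and $q$, the path $\tilde p=\tilde K\tilde q$ stays within $\delta/2$ of $p$ when $h$ is small.

Treat the jumps of $\tilde K$ in chronological order. At a jump from $K^-$ to $K^+$ at time $s$, both points $K^\pm\tilde q(s)$ lie in $U_s\cap\mathbf K\tilde q(s)$. This is a connected open subset of an orbit, on which the control fields are bracket generating. By Result A.3, some pulse, acting without drift, moves the first point to the second within $U_s$. It takes $K^-$ to $K^+Z$ for some $Z$ fixing $\tilde q(s)$. After time $s$, replace $(\tilde K,\tilde q)$ by $(\tilde KZ,Z^{-1}\tilde q)$. This pair again solves (G), and $\tilde p$ is unchanged.

Execute these pulses in time $1/n$. By (4.1), the resulting solutions $p_n=K_nq_n$ of (A) satisfy $q_n\to\tilde q$ uniformly. Outside the pulses, $p_n$ is within $o(1)$ of $\tilde p$. During the pulse at $s$, it is within $o(1)$ of $U_s$. Hence $\limsup_n\sup_td(p_n(t),p(t))\le\varepsilon$. ∎

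### 5.3. Symmetric Lie Algebras

In the setting of Example 1.1, the reduced system of [1] is
$$
b'=\Pi_{\mathfrak a}X^{K(t)}(b),\qquad b(t)\in\mathfrak a, \tag{5.1}
$$
where $\Pi_{\mathfrak a}$ is the orthogonal projection and $K$ is measurable. Put $\widetilde{\mathsf{derv}}(x)=\mathfrak a\cap\Pi_x\mathsf D(x)$. For continuous $X$, this is the set of instantaneous derivatives computed in [1, Lem. 3.4]. It turns out to decide global liftability as well.

**Corollary 5.3.** *Let $X$ be Borel and locally bounded, and let $b:[0,T]\to\mathfrak a$ be absolutely continuous.*

(i) *The path $\pi\circ b$ has an exact lift if and only if $b'\in\widetilde{\mathsf{derv}}(b)$ almost everywhere. This holds for every solution of (5.1) which is regular at almost all times.*

*Suppose moreover that (I) holds, $X$ is locally Lipschitz, and $b$ solves (5.1) with control $K$.*

(ii) *The cost of $\pi\circ b$ is $o(1/\varepsilon)$ if the condition in (i) holds. Otherwise it has exact order $1/\varepsilon$.*

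(iii) *If $\mathrm{Ad}_Kb$ is continuous, it is a uniform limit of solutions of (A) with the same initial point.*

*Proof.* (i): By Lemma 3.2 and Result A.1, $\pi\circ b$ solves (E) if and only if, for almost every $t$, some $w\in\mathsf D(b(t))$ satisfies $w-b'(t)\in V$. Since $b'(t)\in\mathfrak a\subseteq N_{b(t)}$, this means $\Pi_{b(t)}w=b'(t)$. Apply Theorem 3.5. At regular points $\Pi_{b(t)}=\Pi_{\mathfrak a}$.

(ii): The gradient of an invariant lies in $\mathfrak a$ at the regular points of $\mathfrak a$, and by continuity at all of them. So $X^K(b)$ is a velocity of $\pi\circ b$, which therefore solves (R) with control $\mathrm{Ad}_Kb$. Apply Theorem 4.1.

(iii): By Proposition 5.2 it suffices to check (II). This is a known consequence of the Morse theory of Bott and Samelson [20], and we recall a direct proof. Regular points are dense and conjugate into $\mathfrak a$, so it is enough to consider an open ball $U$ centered at a regular $x\in\mathfrak a$.

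Each component of $U\cap\mathbf Kz$ contains a local minimum $y$ of the distance to $x$ on $\mathbf Kz$, that is, a local maximum of $\langle\cdot,x\rangle$. The first order condition gives $y\in N_x=\mathfrak a$. The second order condition along $k_\alpha$ gives $\alpha(x)\alpha(y)\ge0$ for each root $\alpha$. So $y$ is the unique point of $\mathbf Kz$ in the closed chamber of $x$, and there is at most one component. ∎

**Remark 5.4.** Theorem 3.14 of [1] is worded as uniform approximation of $\mathrm{Ad}_Kb$ for measurable $K$. A uniform limit of solutions is continuous, so it has to be read either for continuous $\mathrm{Ad}_Kb$ or at the level of orbits. Corollary 5.3 contains both readings, and needs no growth condition on $X$.

## 6. Worked Examples

### 6.1. Constant Drift in the Plane

We return to $p'=1+iup$, with $p_0=0$. The solutions of (R), and of (C), starting at $0$ form the compact space $\mathcal C$ of $1$-Lipschitz functions $a\ge0$ with $a(0)=0$. Here $S_0=\{0\}$, and $S_x=\mathbb C$ for $x\neq0$. So $a\in\mathcal C$ solves (E) if and only if its zero set is a null set. Even for this system the rate in Theorem 4.1(i) is optimal.

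**Proposition 6.1.** *Let $\omega(\varepsilon)>0$ tend to $0$ as $\varepsilon\to0$. Then some solution $a\in\mathcal C$ of (E) satisfies $\mathsf{cost}_a(\varepsilon)>\omega(\varepsilon)/\varepsilon$ for arbitrarily small values of $\varepsilon$.*

*Proof.* The measure of the zero set is upper semicontinuous on $\mathcal C$, and it vanishes for $(1-\delta)a(t)+\delta t$ when $0<\delta<1$. So the solutions of (E) form a dense $G_\delta$ set. Its complement is also dense, as it contains $\max\{a-\delta,0\}$.

Let $\mathcal C_j$ consist of those $a$ with $\mathsf{cost}_a(\varepsilon)\le\omega(\varepsilon)/\varepsilon$ for all $\varepsilon\le1/j$. Every $a$ in the closure of $\mathcal C_j$ has $\mathsf{cost}_a(2\varepsilon)\le\omega(\varepsilon)/\varepsilon$ for these $\varepsilon$, so it solves (E) by Proposition 4.2. Thus $\mathcal C_j$ is nowhere dense. By Baire's theorem, some solution of (E) lies in no $\mathcal C_j$. ∎

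### 6.2. Two Spins in One Field

Let $\mathrm{SO}(3)$ act diagonally on $\mathbb R^3\times\mathbb R^3$, with controls rotating about two different axes. Each spin relaxes according to its own Bloch equation,
$$
X_i(x)=-\Gamma_ix+\big(\gamma_i+(\Gamma_i-\gamma_i)x_3\big)e_3,\qquad 2\Gamma_i\ge\gamma_i>0,\quad i=1,2.
$$
This action is not covered by Example 1.1, where a principal normal space is orthogonal to every orbit it meets. Indeed, $N_{(e_1,e_2)}$ contains $(e_1,0)$ and $(e_2,e_1)$, and the second vector is not normal to the orbit at the first point.

We ask what it costs to hold the spins parallel. At $p=(r_1n,r_2n)$, with $|n|=1$ and $r_1,r_2>0$, we have
$$
F_p=\mathbb Rn\times\mathbb Rn,\qquad V_p=\{(r_1y,r_2y):y\perp n\}.
$$
A control for the constant path $\pi(p)$ must satisfy $X(p)\perp F_p$ at almost all times. This condition reads
$$
r_i=\frac{\gamma_in_3}{\Gamma_i(1-n_3^2)+\gamma_in_3^2},\qquad i=1,2. \tag{6.1}
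$$
Choose $n$ with $0<n_3<1$ and define $r_1,r_2$ by (6.1). Then $0<r_i<1$, and $a\equiv\pi(p)$ solves (R).

Any point of this orbit which satisfies (6.1) again has $0<n_3<1$, and at such a point
$$
X_i(r_in)=\frac{\Gamma_ir_i}{n_3}\,(e_3-n_3n)\neq0.
$$
Hence the drift lies in $S$ there if and only if $\Gamma_1=\Gamma_2$. By Theorem 4.1, if the transverse relaxation rates differ, keeping the pair within $\varepsilon$ of this orbit on $[0,T]$ has a cost of exact order $1/\varepsilon$. If they agree, the constant path has an exact lift and the cost is $o(1/\varepsilon)$.

## Appendix A. Technical Results

**Result A.1 (Jankov–von Neumann, [18, Thms. 18.1 and 21.10]).** *Let $Y$ be a Polish space and let $A\subseteq[0,T]\times Y$ be Borel. The projection of $A$ to $[0,T]$ is Lebesgue measurable, and on it there is a Lebesgue measurable map $y$ with $(t,y(t))\in A$.*

In our applications, the given measurable paths become Borel after deleting a null set of times. The conditions imposed are then Borel. Indeed, $V$ is a continuous image of $\mathfrak k\times M$, and $S$ is the union over $j$ of the images of the maps $(k,\lambda,x)\mapsto kx+\sum_{i\le j}\lambda_i\nabla\phi_i(x)$. So both are $\sigma$-compact. The relation $w\in\operatorname{conv}(\mathbf Kv\cap T_yM)$, with $y$ the base point of $w$, is closed by Carathéodory's theorem and the compactness of $\mathbf K$.

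**Lemma A.2.** *Let $q_n:[0,T]\to\mathbb R^\ell$ be uniformly Lipschitz and converge uniformly to $q$. If $C(t)$ is closed and convex, and $\operatorname{dist}(q_n'(t),C(t))\to0$ almost everywhere, then $q'(t)\in C(t)$ almost everywhere.*

*Proof.* We have $q_n'\rightharpoonup q'$ in $L^2$. By Mazur's lemma, a sequence of convex combinations of later and later terms converges to $q'$ almost everywhere. The distance to $C(t)$ is convex and continuous, so it vanishes at $q'(t)$. ∎

**Result A.3 (Chow–Rashevskii, see [21, Ch. 1]).** *Let finitely many smooth vector fields be bracket generating on a connected manifold. Then any two points are joined by a finite concatenation of their integral curves, run forward or backward. The infimum of the total times is a metric inducing the manifold topology.*
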